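\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\rinv}{r_{\mathrm{inv}}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Second-order invariance entropy for discrete-time linear systems on Lie
groups with closed stable subgroup}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For discrete-time linear control systems on connected Lie groups with closed
stable subgroup, we count the controls needed to keep a set $K$ close to a set
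$Q$ for $n$ steps, where $(K,Q)$ is an admissible pair of compact sets and $K$
has positive Haar measure. If $Q$ contains no coset of a central circle, this
number is $n^{\sigma}2^{nh}$ up to bounded factors. Here $h$ is the outer
invariance entropy and $\sigma$ is an integer given by Jordan blocks. Under a
controllability assumption, the same law holds without the restriction on $Q$,
with an integer exponent determined by the central tori whose cosets can be kept
in $Q$. For locally null controllable systems and compact neighborhoods $Q$ of
the identity containing no coset of a central circle, $\sigma\log n$ is also the
second-order term in the data-rate theorem.
\end{abstract}

\textbf{MSC\ 2020.} 93B05, 37B40, 94A17, 22E15, 11L15

\section{Introduction}

Invariance entropy goes back to Colonius and Kawan \cite{CK} and, in the form of
topological feedback entropy, to Nair, Evans, Mareels and Moran \cite{NEMM}; see
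also Kawan's monograph \cite{Kaw13}. It rests on a counting problem. Suppose that
every point of a compact set $K$ can be kept in a set $Q$ by some control, and
let $\rinv(n,K,Q)$ be the least number of controls which accomplish this for all
of $K$ up to time $n$. The outer invariance entropy is
\[
h_{\mathrm{inv,out}}(K,Q)=\lim_{\eps\rightarrow0}\limsup_{n\rightarrow\infty}
\frac{1}{n}\log\rinv(n,K,N_{\eps}(Q)),
\]
where $N_{\eps}(Q)$ is the $\eps$-neighborhood of $Q$ and logarithms have base
$2$. For linear systems on Lie groups it was studied by Da Silva \cite{DaS} in
continuous time, and by Colonius, Cossich and Santana \cite{CCS} in discrete
time. The systems in \cite{CCS} have the form
\[
\Sigma\ :\ g_{k+1}=f_{u_{k}}(g_{k})=f_{u_{k}}(e)\,f_{0}(g_{k}),\ \ u_{k}\in U,
\]
with an automorphism $f_{0}$ of a connected Lie group $G$. It is shown there that
if the stable subgroup of $f_{0}$ is closed, $Q$ is compact and $K$ has positive
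Haar measure, then $h_{\mathrm{inv,out}}(K,Q)$ equals
$h:=\sum_{|\lambda|>1}\log|\lambda|$, where $\lambda$ runs through the
eigenvalues of $A:=(df_{0})_{e}$.

The present paper asks how many controls are actually needed under these
hypotheses. The entropy leaves a subexponential factor undetermined. For the
system on the Heisenberg group in \cite{CCS} one has $h=0$, so this factor is the
whole answer. The factor also matters for the question whether a channel which
operates exactly at the rate $h$ is sufficient.

Let $\sigma$ be the sum of $\binom{m}{2}$ over the Jordan blocks of $A$ with
eigenvalue of modulus one, $m$ being the size of the block. Our main result,
Theorem \ref{main}, shows that under the hypotheses above and for all small
$\eps>0$,
\begin{equation}
\log\rinv(n,K,N_{\eps}(Q))=nh+\sigma\log n+O(1), \label{law}
\end{equation}
provided that $Q$ contains no coset of a central circle. This proviso is
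automatic if $G$ is simply connected or semisimple. Without it the coefficient of
$\log n$, unlike $h$, depends on $Q$. Under a controllability assumption we
determine it for every compact $Q$: it is the least value of $\sigma$ on the
quotients $G/H$, where $H$ runs through the periodic central tori having a coset
which a single control keeps in $Q$. Thus it is still an integer, and the size of
$Q$ plays no role. For a chain of $d$ integrators on the torus $\mathbb{T}^{d}$,
for instance, of the order of $n^{d(d-1)/2}$ controls are needed to keep the
output away from an arc, however short the arc is.

Theorem \ref{rate} gives the meaning of $\sigma$ for causal coding. Consider a
locally null controllable system with closed stable subgroup, and a compact
neighborhood $Q$ of $e$ containing no coset of a central circle. In order to keep
a small neighborhood of $e$ in $Q$ forever, it is necessary to transmit
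$nh+\sigma\log n-O(1)$ bits by time $n$, and
$nh+\sigma\log n+O(\sqrt{\log n})$ bits suffice. Moreover, $nh+O(1)$ bits suffice
if and only if $\sigma=0$.

The exponent $\sigma$ itself is known from dynamics. It is the slow entropy of
quasi-unipotent flows computed by Kanigowski, Vinhage and Wei \cite{KVW}, cf.
also Imomov \cite{Imo}, and it describes the volume of small Bowen balls.
Combined with the argument in \cite{CCS}, this volume yields the upper bound in
(\ref{law}). The difficulty lies in the lower bound, because $Q$ is not small and
the control is arbitrary. In general one control can keep many distinguishable
trajectories in $Q$, an effect analyzed for hyperbolic sets by Kawan
\cite{Kaw20}. Theorem \ref{structure} shows that, if the stable subgroup is
closed, central tori are the only source of this effect, up to a bounded factor.
Its proof uses Weyl sums. For the role of the maximal central torus in
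topological entropy, see Patr\~{a}o \cite{Pat}. In control theory, boundedness of
the number of controls has been characterized by Wang, Huang and Chen \cite{WHC}
and by Zhong, Chen and Huang \cite{ZCH}. The first-order data-rate theorem in
Euclidean space can be found in \cite{HOV,TM}, and Cong, Zhou and Kennedy
\cite{CZK} construct codes whose rate equals $h$. Our bounds concern the
accumulated number of bits, whose logarithmic term is invisible in an asymptotic
rate.

Section \ref{Sec2} fixes the notation and computes the volume of Bowen balls.
Section \ref{Sec3} introduces viable central tori, and Section \ref{Sec4}
describes the sets which one control can keep near $Q$. The main result and
examples follow in Section \ref{Sec5}. Finally, Section \ref{Sec6} treats the
critical data rate.

\section{Linear systems and Bowen balls\label{Sec2}}

In this section we recall the setting of \cite{CCS} and collect local estimates
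in the spirit of Bowen \cite{Bow} and of \cite{KVW}.

Let $G$ be a connected Lie group of dimension $d$ with Lie algebra $\mathfrak{g}$
and left Haar measure $\nu$, and let $0\in U\subset\mathbb{R}^{m}$. A system
$g_{k+1}=f_{u_{k}}(g_{k})$ is \textbf{linear} if $f_{0}$ is an automorphism of
$G$ and $f_{u}(g)=f_{u}(e)f_{0}(g)$ for all $u\in U$. Its solutions
$\varphi(k,g,u)$, $u\in\mathcal{U}=U^{\mathbb{N}_{0}}$, satisfy
\begin{equation}
\varphi(k,gg^{\prime},u)=\varphi(k,g,u)f_{0}^{k}(g^{\prime}), \label{sol}
\end{equation}
as one sees by induction. A pair $(K,Q)$ of nonempty sets is \textbf{admissible}
if $K$ is compact and every $g\in K$ has a control $u$ with
$\varphi(k,g,u)\in Q$ for all $k\geq0$. The number $\rinv(n,K,Q)$ is the least
cardinality of a set of controls which contains, for each $g\in K$, some $u$ with
$\varphi(k,g,u)\in Q$ for $0\leq k\leq n$.

The generalized eigenspaces of $A=(df_{0})_{e}$ for the eigenvalues of modulus
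greater than, equal to, and less than one give a decomposition into subalgebras
$\mathfrak{g}=\mathfrak{g}^{+}\oplus\mathfrak{g}^{0}\oplus\mathfrak{g}^{-}$ with
$[\mathfrak{g}^{0},\mathfrak{g}^{\pm}]\subset\mathfrak{g}^{\pm}$. The
corresponding connected Lie subgroups are $G^{+}$, $G^{0}$ and the \textbf{stable
subgroup} $G^{-}$. The groups $G^{\pm}$ are nilpotent, and the maps
$\exp:\mathfrak{g}^{\pm}\rightarrow G^{\pm}$ are diffeomorphisms for their Lie
group structures \cite[Sections 2 and 5]{CCS}.

Fix an inner product on $\mathfrak{g}$. Let $\varrho$ be the associated left
invariant Riemannian distance, and put $|g|=\varrho(e,g)$. Closed balls are
compact, $|gg^{\prime}|\leq|g|+|g^{\prime}|$, $|\exp X|\leq|X|$, and every
$f_{u}$ is Lipschitz with constant $\Vert A\Vert$. Define
\[
\varrho_{n}(g,g^{\prime})=\max_{0\leq k\leq n}|f_{0}^{k}(g^{-1}g^{\prime})|,
\qquad B_{n}(\delta)=\{g\in G;\ \varrho_{n}(e,g)<\delta\}.
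\]
By (\ref{sol}), $\varrho_{n}(g,g^{\prime})$ is the maximal distance up to time
$n$ of the solutions which start in $g$ and $g^{\prime}$ and use the same
control. We write $a_{n}\asymp b_{n}$ if $a_{n}/b_{n}$ lies between two positive
constants for all $n\geq1$. The constants may depend on the system, the sets and
the radii involved.

\begin{definition}
For an automorphism $L$ of a finite dimensional real vector space let
\[
h(L)=\sum_{|\lambda|>1}\log|\lambda|,\qquad\sigma(L)=\sum_{i}\binom{m_{i}}{2}.
\]
Here the eigenvalues $\lambda$ are counted with multiplicity, and the $m_{i}$ are
the sizes of the complex Jordan blocks of $L$ with eigenvalues of modulus one. We
abbreviate $h=h(A)$ and $\sigma=\sigma(A)$.
\end{definition}

Note that $h(L^{p})=p\,h(L)$ and $\sigma(L^{p})=\sigma(L)$ for $p\in\mathbb{N}$.
Put
\[
D_{n}(\delta)=\{X\in\mathfrak{g};\ |A^{k}X|<\delta\text{ for }0\leq k\leq n\}.
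\]

\begin{lemma}
\label{lin}Let $\Psi:\mathfrak{g}\rightarrow G$ be smooth with $\Psi(0)=e$,
$(d\Psi)_{0}=\mathrm{id}$ and $f_{0}\circ\Psi=\Psi\circ A$, for example
$\Psi=\exp$. There are $r,\delta_{0}>0$ such that for $\delta\leq\delta_{0}$ and
all $n$,
\[
\Psi(D_{n}(\delta/2))\subset B_{n}(\delta)\subset\Psi(D_{n}(2\delta)).
\]
Moreover, $|X|<r$ and $\Psi(X)\in B_{n}(\delta)$ imply $X\in D_{n}(2\delta)$.
\end{lemma}

\begin{proof}
Choose $r$ such that on $\{|X|<r\}$ the map $\Psi$ is a diffeomorphism onto an
open set and $|X|/2\leq|\Psi(X)|\leq2|X|$. Choose $\delta_{0}$ such that this
open set contains $B_{0}(\delta_{0})$ and
$2\delta_{0}\max\{1,\Vert A\Vert\}<r$. The first inclusion is then clear. Let
$|X|<r$ and $\Psi(X)\in B_{n}(\delta)$. If $|A^{k}X|<r$ for some $k\leq n$, then
$|A^{k}X|\leq2|f_{0}^{k}(\Psi(X))|<2\delta$, and hence $|A^{k+1}X|<r$. Induction
gives the last assertion, which implies the second inclusion.
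\end{proof}

We will also apply this lemma to $G/N$, where $N$ is a closed normal subgroup
with Lie algebra $\mathfrak{n}$ and $f_{0}(N)=N$. It then says that for small
$|X|$ and $\delta$, and all $n$,
\begin{equation}
\max_{0\leq k\leq n}\varrho(f_{0}^{k}(\exp X),N)<\delta\quad\Longrightarrow\quad
\max_{0\leq k\leq n}\dist(A^{k}X,\mathfrak{n})<2\delta. \label{lift}
\end{equation}

\begin{proposition}
\label{vol}For all small $\delta>0$ one has
$\nu(B_{n}(\delta))\asymp n^{-\sigma}2^{-nh}$.
\end{proposition}

\begin{proof}
By Lemma \ref{lin} it suffices to prove this for the Lebesgue measure of
$D_{n}(\delta)$. A change of $\delta$ or of the norm alters this measure by a
bounded factor. Hence we may treat each real Jordan block $L$ of $A$ separately,
with any norm. Let $\lambda$ be an eigenvalue of $L$. If $|\lambda|<1$, the sets
$D_{n}(\delta)$ lie between two fixed balls. If $|\lambda|>1$, the sets
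$L^{n}D_{n}(\delta)$ do, so the measure of $D_{n}(\delta)$ is of order
$|\det L|^{-n}$.

Let $|\lambda|=1$, and let $\mathbb{F}$ be $\mathbb{R}$ if $\lambda$ is real and
$\mathbb{C}$ otherwise. We can realize $L$ as $(Lq)(x)=\lambda q(x+1)$ on the
polynomials over $\mathbb{F}$ of degree less than some $m$, with the norm
$\max_{[0,1]}|q|$. Then $D_{n}(\delta)=\{q;\ \max_{[0,n+1]}|q|<\delta\}$. This is
the image of $D_{0}(\delta)$ under the substitution $x\mapsto x/(n+1)$, whose
real determinant is $(n+1)^{-\binom{m}{2}\dim_{\mathbb{R}}\mathbb{F}}$.
\end{proof}

Volumes control covering numbers in the usual way. By taking a maximal
$\delta$-separated subset, one covers a set $S\subset G$ by at most
\begin{equation}
\nu(S\,B_{n}(\delta/2))\,/\,\nu(B_{n}(\delta/2)) \label{pack}
\end{equation}
balls $gB_{n}(\delta)$ with $g\in S$. The same holds for the balls of any
continuous left invariant pseudometric.

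\section{Viable central tori\label{Sec3}}

In this section we define the exponent $\sigma_{Q}$ which appears in the main
result. Here and in Section \ref{Sec4} we assume that $G^{-}$ is closed and that
$(K,Q)$ is an admissible pair with compact $Q$.

Let $Z$ be the center of $G$ and $T$ the maximal torus in $Z$, with Lie algebras
$\mathfrak{z}$ and $\mathfrak{t}$. Both groups are invariant under $f_{0}$.

\begin{proposition}
\label{unip}There is $p\in\mathbb{N}$ such that $A^{p}$ is unipotent on
$\mathfrak{t}$.
\end{proposition}

\begin{proof}
Since $G^{-}$ is closed, $G^{-}\cap T$ is compact in the Lie group $G^{-}$. Its
preimage under the diffeomorphism $\exp:\mathfrak{g}^{-}\rightarrow G^{-}$
contains the subspace $\mathfrak{g}^{-}\cap\mathfrak{t}$, which is therefore
zero. The map $A|_{\mathfrak{t}}$ is given by an integer matrix of determinant
$\pm1$. Having no eigenvalue of modulus less than one, it has only eigenvalues of
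modulus one. By Kronecker's theorem they are roots of unity.
\end{proof}

Closedness of $G^{-}$ will be used only through this proposition. In particular,
it need not be checked if $T$ is trivial, as is the case for simply connected and
for semisimple groups.

Fix such a number $p$. We call a subtorus $H\subset T$ \textbf{periodic} if
$f_{0}^{p}(H)=H$. In this case $A^{p}$ induces an automorphism $L$ of
$\mathfrak{g}/\mathfrak{h}$, where $\mathfrak{h}$ is the Lie algebra of $H$, and
we put $\sigma_{H}=\sigma(L)$. A unipotent map has the same invariant subspaces
as its logarithm, so these notions do not depend on the choice of $p$. Let
\[
\Omega=\{f_{u}(e);\ u\in U\}\subset G.
\]

\begin{definition}
A periodic subtorus $H\subset T$ is \textbf{viable} in $Q$ if there is a sequence
$(y_{k})$ in $G$ with
\[
y_{k+1}\in\overline{\Omega}\,f_{0}(y_{k})\quad\text{and}\quad
y_{k}f_{0}^{k}(H)\subset Q\quad\text{for all }k\geq0.
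\]
We define $\sigma_{Q}=\min\{\sigma_{H};\ H\text{ is viable in }Q\}$.
\end{definition}

If $\Omega$ is closed, viability means by (\ref{sol}) that one control keeps the
whole coset $y_{0}H$ in $Q$ forever. The trivial torus is viable because $(K,Q)$
is admissible. Hence $\sigma_{Q}$ is an integer with $0\leq\sigma_{Q}\leq\sigma$.
If $Q$ contains no coset of a central circle, then only the trivial torus is
viable and $\sigma_{Q}=\sigma$.

The next result shows that viability can be tested in finite time and with a
tolerance, although there may be infinitely many periodic subtori.

\begin{proposition}
\label{test}There are $\eps_{0}>0$ and $\ell\in\mathbb{N}$ with the following
property. If $H$ is a periodic subtorus and
$\varphi(k,yH,u)\subset N_{3\eps_{0}}(Q)$ for some $y\in G$, $u\in\mathcal{U}$
and all $0\leq k\leq\ell$, then $H$ is viable.
\end{proposition}

\begin{proof}
Otherwise there are periodic subtori $H_{i}$ which are not viable, and solutions
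$(y_{k}^{i})_{k}$ with $y_{k}^{i}f_{0}^{k}(H_{i})\subset N_{1/i}(Q)$ for
$k\leq i$. Passing to a subsequence, we may assume that
$y_{k}^{i}\rightarrow y_{k}$ for every $k$ and that $H_{i}\rightarrow H$ in the
Hausdorff metric. The limit $H$ is a compact connected subgroup of $T$ with
$f_{0}^{p}(H)=H$, and the sequence $(y_{k})$ shows that it is viable. The Lie
group $T/H$ has a neighborhood of the identity which contains no nontrivial
subgroup. Hence $H_{i}\subset H$ for large $i$. But then $H_{i}$ is viable, a
contradiction.
\end{proof}

With a periodic subtorus $H$ we associate the left invariant pseudometric
\[
\varrho_{n}^{H}(g,g^{\prime})=\max_{0\leq k\leq n}
\varrho\left(f_{0}^{k}(g^{-1}g^{\prime}),f_{0}^{k}(H)\right).
\]
Its open ball of radius $\delta$ around $e$ is denoted by $B_{n}^{H}(\delta)$.

\begin{proposition}
\label{tube}Let $H$ be a periodic subtorus. For all small $\delta>0$ one has
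$\nu(B_{n}^{H}(\delta))\asymp n^{-\sigma_{H}}2^{-nh}$. For every $\delta>0$, a
compact set can be partitioned into $O(n^{\sigma_{H}}2^{nh})$ sets of
$\varrho_{n}^{H}$-diameter less than $\delta$.
\end{proposition}

\begin{proof}
Let $\pi:G\rightarrow G/H$ be the projection, and let $\bar{B}_{j}(\delta)$ be
the Bowen balls of the automorphism induced by $f_{0}^{p}$ on $G/H$. With
$j=\lfloor n/p\rfloor$ and $\kappa=\max\{1,\Vert A\Vert\}^{p}$ we have
\[
\pi^{-1}(\bar{B}_{j}(\delta/\kappa))\subset B_{n}^{H}(\delta)\subset
\pi^{-1}(\bar{B}_{j}(\delta)).
\]
Since $H$ is compact, $\pi$ maps $\nu$ to a left Haar measure. Since
$\mathfrak{h}\subset\mathfrak{g}^{0}$, the map $L$ induced by $A^{p}$ on
$\mathfrak{g}/\mathfrak{h}$ has $h(L)=ph$. Thus the first assertion follows from
Proposition \ref{vol}. The second follows from (\ref{pack}), because the sets
$B_{n}^{H}(\delta)$ lie in the bounded set $B_{0}(\delta)H$.
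\end{proof}

\section{Sets kept near $Q$ by a single control\label{Sec4}}

In this section we describe the sets
\[
S_{n}(u)=\{g\in G;\ \varphi(k,g,u)\in N_{\eps_{0}}(Q)\text{ for }0\leq k\leq n\},
\qquad u\in\mathcal{U},
\]
where $\eps_{0}$ is taken from Proposition \ref{test}. Their
$\varrho_{n}$-diameter is at most the diameter of $N_{\eps_{0}}(Q)$. The first
lemma shows that, modulo $T$, this information suffices.

\begin{lemma}
\label{reduce}For all $\Delta,\eta>0$ there is $M$, independent of $n$, such that
every set $S\subset G$ of $\varrho_{n}$-diameter at most $\Delta$ is a union of
at most $M$ sets whose diameters for $\varrho$ and for $\varrho_{n}^{T}$ are less
than $\eta$.
\end{lemma}

\begin{proof}
We use twice the following consequence of volume comparison. For any seminorm on
$\mathbb{R}^{m}$, a ball of radius $a$ can be partitioned into at most
$(1+4a/b)^{m}$ sets of diameter at most $b$. This bound does not depend on the
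seminorm.

After a left translation we may assume $e\in S$. For $g,g^{\prime}\in S$ and
$k\leq n$, the points $f_{0}^{k}(g)^{\pm1}$ and $f_{0}^{k}(g^{-1}g^{\prime})$
then lie in the compact set $C=\{x\in G;\ |x|\leq\Delta\}$. We have
$\Ad(f_{0}^{k}(g))=A^{k}\Ad(g)A^{-k}$. Hence $\Ad(S)$ lies in a ball of fixed
radius for the norm
\[
Y\mapsto\max_{0\leq k\leq n}\Vert A^{k}YA^{-k}\Vert
\]
on $\mathrm{End}(\mathfrak{g})$. So we can partition $S$ into boundedly many
pieces such that, for $g,g^{\prime}$ in the same piece and all $k\leq n$, the map
$\Ad(f_{0}^{k}(g^{-1}g^{\prime}))$ is as close to the identity as we wish. Since
$\ker\Ad=Z$ and $C$ is compact, we can in this way make
$\varrho(f_{0}^{k}(g^{-1}g^{\prime}),Z)$ as small as we wish. By a further
bounded subdivision we make the $\varrho$-diameters of the pieces small, and in
particular less than $\eta$.

Consider one piece and translate it so that it contains $e$. Its elements are
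$g=\exp X$ with small $X$. By (\ref{lift}) for $N=Z$ we can write
$A^{k}X=Y_{k}+W_{k}$ with $|Y_{k}|\leq1$ and $W_{k}\in\mathfrak{z}$, for
$k\leq n$. Since $W_{k}$ is central,
\[
|\exp W_{k}|=|\exp(-Y_{k})f_{0}^{k}(g)|\leq1+\Delta.
\]
The identity component of $Z$ is the product of $T$ and a vector group. Hence the
exponential map of $G/T$ sends $\mathfrak{z}/\mathfrak{t}$ isomorphically onto a
closed subgroup. It follows that $W_{k}$ is bounded modulo $\mathfrak{t}$, so
\[
\max_{0\leq k\leq n}\dist(A^{k}X,\mathfrak{t})\leq\Delta^{\prime}
\]
with $\Delta^{\prime}$ independent of $n$ and $S$. The left hand side is a
seminorm on $\mathfrak{g}$. We subdivide the piece into boundedly many parts
whose logarithms have small diameter for this seminorm. The exponential map of
$G/T$ is uniformly continuous on the ball of radius $\Delta^{\prime}$ in
$\mathfrak{g}/\mathfrak{t}$. Therefore the parts can be chosen with
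$\varrho_{n}^{T}$-diameter less than $\eta$.
\end{proof}

On $T$ a bound for the diameter carries no information, and we use exponential
sums instead. Write $\mathbf{e}(x)=\exp(2\pi ix)$. We need Weyl's inequality in
the following form, see Green and Tao \cite[Proposition 4.3]{GT}. For
$d\in\mathbb{N}$ and $\beta>0$ there is $C$ such that for all $J\in\mathbb{N}$
and all real polynomials $q(j)=\sum_{l=0}^{d}\alpha_{l}\binom{j}{l}$ with
$|\frac{1}{J}\sum_{j=1}^{J}\mathbf{e}(q(j))|\geq\beta$, some integer
$1\leq m\leq C$ satisfies
\begin{equation}
\dist(m\alpha_{l},\mathbb{Z})\leq CJ^{-l}\quad\text{for }1\leq l\leq d.
\label{weyl}
\end{equation}
The next lemma combines this with a standard large values argument, of the kind
used by Bourgain \cite{Bou}.

\begin{lemma}
\label{large}For $d\in\mathbb{N}$ and $\theta,\eta>0$ there is $M$ with the
following property. Let $J\in\mathbb{N}$ and $a_{1},\ldots,a_{J}\in\mathbb{C}$
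with $|a_{j}|\leq1$. Then the set $\mathcal{P}$ of real polynomials $q$ of degree
at most $d$ with $|\frac{1}{J}\sum_{j=1}^{J}a_{j}\mathbf{e}(q(j))|\geq\theta$ can
be partitioned into at most $M$ classes such that, within each class,
\[
|\mathbf{e}(q(j))-\mathbf{e}(q^{\prime}(j))|\leq\eta\quad\text{for }
j=0,1,\ldots,2J.
\]
\end{lemma}

\begin{proof}
Call $q$ and $q^{\prime}$ correlated if
$|\frac{1}{J}\sum_{j=1}^{J}\mathbf{e}(q(j)-q^{\prime}(j))|\geq\theta^{2}/2$. Let
$q_{1},\ldots,q_{s}\in\mathcal{P}$ be pairwise uncorrelated. For suitable $c_{i}$
of modulus one, the Cauchy--Schwarz inequality gives
\[
(s\theta)^{2}\leq\Big|\frac{1}{J}\sum_{j}a_{j}\sum_{i}c_{i}
\mathbf{e}(q_{i}(j))\Big|^{2}\leq\frac{1}{J}\sum_{j}\Big|\sum_{i}c_{i}
\mathbf{e}(q_{i}(j))\Big|^{2}\leq s+\frac{s^{2}\theta^{2}}{2}.
\]
Hence $s\leq2/\theta^{2}$. Take a maximal family of this kind. Every
$q\in\mathcal{P}$ is correlated with some $q_{i}$, so (\ref{weyl}) applies to
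$q-q_{i}$. Thus, for $0\leq l\leq d$, the coefficient $\alpha_{l}$ of $q$ lies
modulo one in a union of boundedly many arcs of length $O(J^{-l})$, and this
union does not depend on $q$. (For $l=0$ this is trivial.) Cut these arcs into
boundedly many arcs of length at most $\eta^{\prime}J^{-l}$, and classify the
polynomials by the arcs which contain their coefficients. Within a class, for
$0\leq j\leq2J$,
\[
\dist(q(j)-q^{\prime}(j),\mathbb{Z})\leq\eta^{\prime}\sum_{l=0}^{d}
\binom{j}{l}J^{-l}\leq\eta^{\prime}\sum_{l=0}^{d}\frac{2^{l}}{l!}
\leq8\eta^{\prime}.
\]
It remains to take $\eta^{\prime}=\eta/(16\pi)$.
\end{proof}

Now we can describe the sets $S_{n}(u)$.

\begin{theorem}
\label{structure}Suppose that $G^{-}$ is closed and that $(K,Q)$ is admissible
with compact $Q$. There is a finite set $\mathcal{F}$ of tori viable in $Q$ with
the following property. For every $\delta>0$ there is $M$ such that, for all
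$n\in\mathbb{N}$ and $u\in\mathcal{U}$, the set $S_{n}(u)$ is a union of at most
$M$ sets, each of which has $\varrho_{n}^{H}$-diameter less than $\delta$ for
some $H\in\mathcal{F}$.
\end{theorem}

\begin{proof}
\emph{Step 1: Choice of $\mathcal{F}$.} Take $\eps_{0}$ and $\ell$ from
Proposition \ref{test}. Let $\psi:[0,\infty)\rightarrow[0,1]$ be a Lipschitz
function which is $0$ on $[0,2\eps_{0}]$ and $1$ on $[3\eps_{0},\infty)$. For
$y\in G$ and $u\in\mathcal{U}$ define
\[
\Phi_{y,u}:T\rightarrow[0,1],\qquad\Phi_{y,u}(t)=\psi\Big(\max_{0\leq k\leq\ell}
\varrho(\varphi(k,yt,u),Q)\Big).
\]
These functions have a common Lipschitz constant. Choose $r>0$ such that their
values at points of distance less than $r$ differ by at most $1/2$, and cover $T$
by finitely many, say $m$, sets of diameter less than $r$. Every subtorus $H$ is
then covered by $m$ balls of radius $r$ with centers in $H$. So each such ball
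has measure at least $1/m$ for the normalized Haar measure $ds$ of $H$. If $H$ is
periodic and not viable, then $\Phi_{y,u}$ takes the value $1$ on every coset
$tH$, by Proposition \ref{test}. With $c=1/(8m)$ we obtain
\begin{equation}
\int_{H}\Phi_{y,u}(ts)\,ds\geq4c\quad\text{for all }y,u,t,
\text{ if $H$ is periodic and not viable.} \label{mean}
\end{equation}

Fej\'{e}r means converge uniformly over a bounded equicontinuous family. Hence
there is a nonempty finite set $\Xi$ of characters of $T$ such that every
$\Phi_{y,u}$ differs by at most $c$ from a sum $\sum_{\xi\in\Xi}a(\xi)\xi$ with
$|a(\xi)|\leq1$. Put $\theta=c/\#\Xi$. For $\Gamma\subset\Xi$ let
\[
\widetilde{H}_{\Gamma}=\{t\in T;\ \xi(f_{0}^{pi}(t))=1\text{ for }\xi\in\Gamma
\text{ and }0\leq i<d\},
\]
and let $H_{\Gamma}$ be the identity component of this group. The map $f_{0}^{p}$
acts on the characters by a unimodular integer matrix of size at most $d$. By the
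Cayley--Hamilton theorem, the definition of $\widetilde{H}_{\Gamma}$ does not
change if $i$ runs through $\mathbb{Z}$. Thus $H_{\Gamma}$ is periodic. Let
$\mathcal{F}$ consist of the trivial torus and of those $H_{\Gamma}$ which are
viable.

\emph{Step 2: Reduction to polynomial sequences in $T$.} Put
$J=\lfloor(n-\ell)/p\rfloor$. We may assume $n/p+d\leq2J$. Indeed, this excludes
only finitely many $n$, and for these the assertion holds with the trivial torus,
since $N_{\eps_{0}}(Q)$ is bounded. Let $\eta>0$ be small. The constants in the
terms $O(\eta)$ below do not depend on $\eta$, $n$, $u$ or the points considered.

By Lemma \ref{reduce} it suffices to treat a set $S\subset S_{n}(u)$ whose
diameters for $\varrho$ and $\varrho_{n}^{T}$ are less than $\eta$. Fix
$g_{0}\in S$ and write $g\in S$ as $g=g_{0}\exp X_{g}$ with $|X_{g}|<2\eta$. By
(\ref{lift}), $\dist(A^{k}X_{g},\mathfrak{t})<2\eta$ for $k\leq n$.

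By Proposition \ref{unip}, $\mathfrak{t}$ lies in the generalized eigenspace of
$A^{p}$ for the eigenvalue $1$. Choose a linear projection $P$ of $\mathfrak{g}$
onto $\mathfrak{t}$ which vanishes on the other generalized eigenspaces of
$A^{p}$. Then $j\mapsto PA^{pj}X_{g}$ is a polynomial of degree less than $d$.
Put
\[
t_{g}(j)=\exp(PA^{pj}X_{g})\in T,\qquad j\geq0.
\]
For $pj\leq n$ we have $(I-P)A^{pj}X_{g}=O(\eta)$. Since $\mathfrak{t}$ is
central and $PA^{pi}-A^{pi}P=PA^{pi}(I-P)$, it follows for $0\leq pj\leq n$ and
$0\leq i<d$ that
\begin{align}
\varrho\big(f_{0}^{pj}(g_{0}^{-1}g),\,t_{g}(j)\big) &  =O(\eta),\label{a}\\
\varrho\big(f_{0}^{pi}(t_{g}(j)),\,t_{g}(j+i)\big) &  =O(\eta). \label{b}
\end{align}

\emph{Step 3: Every $g\in S$ determines a viable torus.} For $1\leq j\leq J$ let
$\Phi_{j}$ be the function of Step 1 which belongs to the point
$y_{j}=\varphi(pj,g_{0},u)$ and the shifted control $(u_{pj+k})_{k\geq0}$. Let
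$\widetilde{\Phi}_{j}=\sum_{\xi\in\Xi}a_{j}(\xi)\xi$ be its approximation. These
functions do not depend on $g$. By (\ref{sol}) and (\ref{a}), the point
$y_{j}t_{g}(j)$ is $O(\eta)$-close to $\varphi(pj,g,u)$, and the solution through
the latter point stays in $N_{\eps_{0}}(Q)$ for $\ell$ further steps. Hence, if
$\eta$ is small enough,
\begin{equation}
\Phi_{j}(t_{g}(j))=0\quad\text{for }1\leq j\leq J. \label{zero}
\end{equation}
Define
\[
\Gamma(g)=\Big\{\xi\in\Xi;\ \Big|\frac{1}{J}\sum_{j=1}^{J}a_{j}(\xi)\,
\xi(t_{g}(j))\Big|\geq\theta\Big\}
\]
and $H=H_{\Gamma(g)}$. Averaging over $H$ removes from $\widetilde{\Phi}_{j}$
exactly the characters which are nontrivial on $H$. None of these belongs to
$\Gamma(g)$, so
\[
\Big|\frac{1}{J}\sum_{j=1}^{J}\Big(\widetilde{\Phi}_{j}(t_{g}(j))-\int_{H}
\widetilde{\Phi}_{j}(t_{g}(j)s)\,ds\Big)\Big|\leq\theta\,\#\Xi=c.
\]
Together with (\ref{zero}) and $|\Phi_{j}-\widetilde{\Phi}_{j}|\leq c$ this
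yields
\[
\frac{1}{J}\sum_{j=1}^{J}\int_{H}\Phi_{j}(t_{g}(j)s)\,ds\leq3c.
\]
By (\ref{mean}), $H$ is viable, hence $H\in\mathcal{F}$.

\emph{Step 4: The partition.} For $\xi\in\Xi$ we have
$\xi(t_{g}(j))=\mathbf{e}(q(j))$ with a real polynomial $q$ of degree less than
$d$. Apply Lemma \ref{large} to each of the sequences $(a_{j}(\xi))_{j}$. This
partitions $S$ into a number of classes which is bounded independently of $n$ and
$u$, such that $\Gamma(g)=\Gamma$ is constant on each class and any two points
$g,g^{\prime}$ of the class satisfy
\[
|\xi(t_{g}(j))-\xi(t_{g^{\prime}}(j))|\leq\eta\quad\text{for }\xi\in\Gamma
\text{ and }0\leq j\leq2J.
\]
For such points and $0\leq pj\leq n$ put $z_{j}=t_{g}(j)^{-1}t_{g^{\prime}}(j)$
and $w_{j}=f_{0}^{pj}(g^{-1}g^{\prime})$. From (\ref{b}) and $j+d\leq2J$ we get
$\xi(f_{0}^{pi}(z_{j}))=1+O(\eta)$ for $\xi\in\Gamma$ and $0\leq i<d$. The
characters $\xi\circ f_{0}^{pi}$ define a smooth embedding of the compact group
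$T/\widetilde{H}_{\Gamma}$ into a torus, so
$\varrho(z_{j},\widetilde{H}_{\Gamma})=O(\eta)$. By (\ref{a}) and centrality of
$T$, also $\varrho(w_{j},z_{j})=O(\eta)$. Thus there is a constant $C\geq1$ with
\[
\varrho(w_{j},\widetilde{H}_{\Gamma})\leq C\eta\quad\text{for }0\leq pj\leq n.
\]

We claim that the same bound holds with $H_{\Gamma}$ in place of
$\widetilde{H}_{\Gamma}$. For $j=0$ this follows from $|w_{0}|<\eta$. If it holds
for $j$, then $\varrho(w_{j+1},H_{\Gamma})\leq\Vert A\Vert^{p}C\eta$. The
components of $\widetilde{H}_{\Gamma}$ have positive distance from each other.
Hence for small $\eta$ every point of $\widetilde{H}_{\Gamma}$ within distance
$C\eta$ of $w_{j+1}$ lies in $H_{\Gamma}$, and the claim follows by induction.
Applying $f_{0},\ldots,f_{0}^{p-1}$ to cover the intermediate times, we find
$\varrho_{n}^{H_{\Gamma}}(g,g^{\prime})=O(\eta)$. It remains to choose $\eta$
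small in terms of $\delta$.
\end{proof}

\section{The number of controls\label{Sec5}}

In this section we derive the main result and illustrate it by examples. Its
second part uses the following controllability condition for a pair $(K,Q)$.

\begin{itemize}
\item[(C)] The set $\Omega$ is closed, and for all $y\in Q$ and $\eps>0$ there is
$\tau\in\mathbb{N}$ such that every point of $K$ can be steered to $y$ in at most
$\tau$ steps without leaving $N_{\eps}(Q)$.
\end{itemize}

If $\Omega=G$, this condition holds for every pair. We denote by
$s_{n}(\delta,K)$ the maximal number of points in $K$ whose mutual
$\varrho_{n}$-distances exceed $\delta$.

\begin{theorem}
\label{main}Consider a discrete-time linear system on a connected Lie group $G$
whose stable subgroup $G^{-}$ is closed. Let $(K,Q)$ be an admissible pair with
compact $Q$. Then there is $\eps_{0}>0$ such that the following holds for
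$0<\eps\leq\eps_{0}$.

\begin{itemize}
\item[i)] If $\nu(K)>0$, there are $c,C>0$ with
\[
c\,n^{\sigma_{Q}}2^{nh}\leq\rinv(n,K,N_{\eps}(Q))\leq C\,n^{\sigma}2^{nh}
\quad\text{for all }n\geq1.
\]
In particular, if $Q$ contains no coset of a central circle, or more generally if
only the trivial torus is viable in $Q$, then
\[
\rinv(n,K,N_{\eps}(Q))\asymp n^{\sigma}2^{nh}.
\]

\item[ii)] If $\nu(K)>0$ and condition (C) holds, then
\[
\rinv(n,K,N_{\eps}(Q))\asymp n^{\sigma_{Q}}2^{nh}.
\]

\item[iii)] If only the trivial torus is viable in $Q$, then, without any
assumption on the measure of $K$,
\[
\rinv(n,K,N_{\eps}(Q))\asymp s_{n}(\delta,K)\quad\text{for }0<\delta<\eps.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $\eps_{0}$ from Proposition \ref{test} and write
$r_{n}=\rinv(n,K,N_{\eps}(Q))$. Then $K$ is covered by $r_{n}$ sets $S_{n}(u)$.

(i) Choose $\delta$ so small that the volume estimate of Proposition \ref{tube}
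holds for all tori in the finite set $\mathcal{F}$. By Theorem \ref{structure},
each $S_{n}(u)$ is covered by $M$ left translates of balls $B_{n}^{H}(\delta)$
with viable $H$. Hence $\nu(S_{n}(u))=O(n^{-\sigma_{Q}}2^{-nh})$ uniformly in
$u$. The lower bound follows from $\nu(K)\leq r_{n}\sup_{u}\nu(S_{n}(u))$.

For the upper bound we argue as in \cite{CCS}. By (\ref{sol}), a control which
keeps $g$ in $Q$ keeps $gB_{n}(\eps)$ in $N_{\eps}(Q)$ up to time $n$. Applying
this to the points of a maximal separated subset of $K$ gives
\begin{equation}
r_{n}\leq s_{n}(\delta,K)\quad\text{for }\delta<\eps. \label{upper}
\end{equation}
By Proposition \ref{tube} for the trivial torus,
$s_{n}(\delta,K)=O(n^{\sigma}2^{nh})$.

(ii) Only the upper bound remains to be shown. Let $H$ be viable with
$\sigma_{H}=\sigma_{Q}$. Since $\Omega$ is closed, there is a solution $(y_{k})$
with $y_{k}f_{0}^{k}(H)\subset Q$ for all $k$. Take $\tau$ from (C) for $y_{0}$
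and $\eps/2$. For $0\leq i\leq\tau$ let $K_{i}$ be the set of points in $K$ which
can be steered to $y_{0}$ in exactly $i$ steps within $N_{\eps/2}(Q)$. These sets
cover $K$.

The torus $H_{i}=f_{0}^{-i}(H)$ is periodic. It satisfies
$\sigma_{H_{i}}=\sigma_{H}$, because $A^{i}$ conjugates the two quotient maps. By
Proposition \ref{tube} and compactness of $K$, we can partition $K_{i}$ into
$O(n^{\sigma_{Q}}2^{nh})$ sets whose diameters for $\varrho_{n}^{H_{i}}$ and for
$\varrho_{\tau}$ are less than $\eps/2$. In each of them choose a point $g$, and
let $u$ be a control which steers $g$ to $y_{0}$ as above and then follows
$(y_{k})$. Let $g^{\prime}$ belong to the same set. For $k\leq i$, the point
$\varphi(k,g^{\prime},u)$ is within $\eps/2$ of
$\varphi(k,g,u)\in N_{\eps/2}(Q)$. For $i\leq k\leq n$ it equals
$y_{k-i}f_{0}^{k}(g^{-1}g^{\prime})$, so it is within $\eps/2$ of
\[
y_{k-i}f_{0}^{k}(H_{i})=y_{k-i}f_{0}^{k-i}(H)\subset Q.
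\]
Thus one control serves the whole set, and $r_{n}=O(n^{\sigma_{Q}}2^{nh})$.

(iii) Here $\mathcal{F}$ contains only the trivial torus. By Theorem
\ref{structure}, $K$ is covered by $Mr_{n}$ sets of $\varrho_{n}$-diameter less
than $\delta$. Hence $s_{n}(\delta,K)\leq Mr_{n}$, and (\ref{upper}) completes
the proof.
\end{proof}

\begin{remark}
Under the assumptions of (ii), the number of controls is bounded if
$h=\sigma_{Q}=0$, and otherwise it grows at least linearly in $n$.
\end{remark}

In the next four examples $A$ is unipotent, so $G^{-}$ is trivial and $h=0$. We
write $r_{n}=\rinv(n,K,N_{\eps}(Q))$ with small $\eps>0$.

\begin{example}
The system on the Heisenberg group in \cite[Section 2]{CCS} has
\[
f_{0}(x_{1},x_{2},x_{3})=\Big(x_{1}+x_{2}+\frac{x_{2}^{2}}{2},\,x_{2},\,
x_{2}+x_{3}\Big),
\]
and the control $u$ is added to $x_{2}$. The Jordan blocks of $A$ have sizes $2$
and $1$, and $T$ is trivial. Hence $r_{n}\asymp n$ for every admissible pair with
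compact $Q$ and $\nu(K)>0$. Such pairs exist for $U=[-1,1]$, because every point
with $|x_{2}|\leq1$ can be steered in one step into the plane $x_{2}=0$, which
consists of fixed points of $f_{0}$.
\end{example}

\begin{example}
Let $\mathfrak{g}$ be the Heisenberg algebra with $[X_{1},X_{2}]=X_{3}$, and let
$G$ be the quotient of the Heisenberg group by $\exp(\mathbb{Z}X_{3})$. Its
center $T$ is a circle. Define $f_{0}$ by
\[
AX_{1}=X_{1}+X_{2},\qquad AX_{2}=X_{2}+X_{3},\qquad AX_{3}=X_{3},
\]
and let $f_{u}(e)=\exp(u_{1}X_{1}+u_{2}X_{2}+u_{3}X_{3})$ for
$u\in\mathbb{R}^{3}$. Then $\Omega=G$, $\sigma=3$ and $\sigma_{T}=1$. For
arbitrary compact sets $K\subset Q$ with $\nu(K)>0$, Theorem \ref{main} (ii)
leaves exactly two possibilities. If $Q$ contains a coset of $T$, then
$r_{n}\asymp n$. Otherwise $r_{n}\asymp n^{3}$.
\end{example}

\begin{example}
Consider on $\mathbb{T}^{d}=\mathbb{R}^{d}/\mathbb{Z}^{d}$ the chain of
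integrators
\[
f_{u}(x)=(x_{1}+x_{2},\ldots,x_{d-1}+x_{d},\,x_{d}+u),\qquad u\in[0,1].
\]
Let $I\neq\mathbb{T}$ be a closed arc of positive length and
$Q=\{x;\ x_{1}\in I\}$. From time $d$ on, the control can prescribe $x_{1}$
freely. Hence $K=\bigcap_{k=0}^{d-1}f_{0}^{-k}(Q)$ gives an admissible pair. This
set is the preimage of $I^{d}$ under an automorphism, so $\nu(K)>0$. Every
nontrivial periodic subtorus contains the first coordinate circle and is
therefore not viable. Thus $r_{n}\asymp n^{d(d-1)/2}$, however small the
complement of $I$ is. For $I=\mathbb{T}$ one control suffices.
\end{example}

The last example shows that condition (C) cannot be omitted from (ii).

\begin{example}
On $\mathbb{T}^{2}$ let $f_{u}(x_{1},x_{2})=(x_{1}+x_{2}+u,x_{2})$, $u\in[0,1]$.
Take an arc $I$ as above and a scaled copy $E\subset\mathbb{T}\setminus I$ of the
middle third Cantor set. Put $K=Q=(\mathbb{T}\times I)\cup(I\times E)$. Then
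$\nu(K)>0$, $\sigma_{Q}=0$ and $\sigma=1$. Since $x_{2}$ is constant along
solutions, $r_{n}$ is the number of controls for the pair
$(I\times E,I\times E)$, to which (iii) applies. Small Bowen balls are comparable
to rectangles with sides $\delta$ and $\delta/n$. Hence
$r_{n}\asymp n^{\log2/\log3}$.
\end{example}

\begin{remark}
Closedness of $G^{-}$ is needed for (iii). Let $f_{0}$ be a hyperbolic
automorphism of $\mathbb{T}^{2}$, and let $K=Q$ be the closure of a nonzero orbit
which is homoclinic to $0$. This set is countable, so it contains no coset of a
nontrivial torus. The zero control keeps it invariant, whereas
$s_{n}(\delta,K)\rightarrow\infty$ for small $\delta$.
\end{remark}

\section{The critical data rate\label{Sec6}}

The controls counted in Theorem \ref{main} are chosen for a given horizon $n$. In
this section we show that the term $\sigma\log n$ also appears when one causal
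scheme has to keep the state in $Q$ itself for all times.

\begin{definition}
A nondecreasing function $R:\mathbb{N}_{0}\rightarrow\mathbb{N}_{0}$ is a
\textbf{sufficient bit budget} for $(K,Q)$ if there are a coder
$\gamma:K\rightarrow\{0,1\}^{\mathbb{N}}$ and a controller
$u:\{0,1\}^{\mathbb{N}}\rightarrow\mathcal{U}$ such that $u_{k}(\omega)$ depends
only on the first $R(k)$ bits of $\omega$, and $\varphi(k,g,u(\gamma(g)))\in Q$
for all $g\in K$ and $k\geq0$.
\end{definition}

We call the system \textbf{locally null controllable} if for every $\eps>0$ there
are $\delta>0$ and $\tau\in\mathbb{N}$ such that every point of $B_{0}(\delta)$
can be steered to $e$ in $\tau$ steps within $B_{0}(\eps)$. By the implicit
function theorem, this holds if $0\in\mathrm{int}\,U$, the map $u\mapsto f_{u}(e)$
is $C^{1}$, and the linearization at $(e,0)$ satisfies the Kalman rank condition.

\begin{theorem}
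\label{rate}Consider a discrete-time linear system on a connected Lie group $G$,
and let $Q$ be a compact neighborhood of $e$.

\begin{itemize}
\item[i)] Suppose that $G^{-}$ is closed and that only the trivial torus is
viable in $Q$. If $K$ is compact with $\nu(K)>0$, then every sufficient bit
budget for $(K,Q)$ satisfies
\[
R(n)\geq nh+\sigma\log n-O(1).
\]

\item[ii)] Suppose that the system is locally null controllable. Then there are a
compact neighborhood $K$ of $e$ and a sufficient bit budget for $(K,Q)$ such
that, as $n\rightarrow\infty$,
\begin{equation}
R(n)\leq\left\{
\begin{array}[c]{ll}
nh+\sigma\log n+O(\sqrt{\log n}) & \text{if }\sigma>0,\\
nh+O(1) & \text{if }\sigma=0.
\end{array}
\right.  \label{budget}
\end{equation}
\end{itemize}
\end{theorem}

Thus, under the assumptions of both parts, a budget $nh+O(1)$ is sufficient for
some compact neighborhood of $e$ if and only if all eigenvalues of $A$ of modulus
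one are semisimple.

For the proof we first code the unstable subgroup with a bounded total loss. The
construction is modeled on the tiles of Strichartz \cite{Str}. Here the digits
vary with time, so that no lattice is needed.

\begin{lemma}
\label{unstable}Let $C$ be a compact subset of the Lie group $G^{+}$ and
$\delta>0$. There are $M\in\mathbb{N}$ and
$\gamma^{+}:C\rightarrow\{0,1\}^{\mathbb{N}}$ such that, for all $n\geq0$, one
has $\varrho_{n}(v,v^{\prime})<\delta$ whenever the first $\lceil nh\rceil+M$
bits of $\gamma^{+}(v)$ and $\gamma^{+}(v^{\prime})$ agree.
\end{lemma}

\begin{proof}
Let $N$ be a simply connected nilpotent Lie group, and let $\alpha$ be an
automorphism of $N$ whose differential $L$ has only eigenvalues of modulus
greater than one. We claim that there are finite digit sets
$\mathcal{D}_{k}\subset N$, $k\geq1$, all contained in one compact set, with the
following two properties. First, $\#\mathcal{D}_{k}\leq2^{b_{k}}$ for integers
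$b_{k}\geq0$ with $b_{1}+\cdots+b_{n}\leq n\,h(L)$ for all $n$. Second, the set
\[
E=\{\alpha^{-1}(x_{1})\,\alpha^{-2}(x_{2})\cdots;\ x_{k}\in\mathcal{D}_{k}\}
\]
has nonempty interior. Note that $\alpha^{-k}$ contracts a left invariant
Riemannian distance on $N$ exponentially. Hence for bounded digits these products
converge uniformly, and $E$ is compact.

We use induction on $\dim N$, the case of the trivial group being clear. Let
$\mathfrak{w}$ be a minimal nonzero $L$-invariant subspace of the center of the
Lie algebra. Identify it with $\mathbb{R}$ or $\mathbb{C}$ in such a way that $L$
acts as multiplication by a number $\lambda$. Take digit sets for
$N/\exp\mathfrak{w}$ and lift them to $N$ by a continuous section $s$. The lifted
digits $\tilde{x}_{k}$ produce a compact set $\widetilde{E}$ whose projection to
$N/\exp\mathfrak{w}$ has nonempty interior.

Let $m_{k}=\lfloor k\log|\lambda|\rfloor$. The closed unit cube
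$I\subset\mathfrak{w}$ is the set of all sums $\sum_{k\geq1}w_{k}$ in which the
coordinates of $w_{k}$ are binary fractions using only the places
$m_{k-1}+1,\ldots,m_{k}$. The vectors $\lambda^{k}w_{k}$ are uniformly bounded.
Let $\mathcal{D}_{k}$ consist of all products
$\tilde{x}_{k}\exp(\lambda^{k}w_{k})$. The first $n$ digits require
$m_{n}\dim\mathfrak{w}\leq n\,h(L|_{\mathfrak{w}})$ additional bits, which gives
the first property. Since $\mathfrak{w}$ is central, $E=\widetilde{E}\exp(I)$.
Use the coordinates $(x,w)\mapsto s(x)\exp w$ on $N$, and write $\widetilde{E}$
as a finite union of compact sets on each of which $w$ stays in a cube of side
$1/2$ parallel to $I$. The projection of one of these sets contains a nonempty
open set $V$. Then $E$ contains the product of $V$ and a cube of side $1/2$. This
proves the claim.

Now let $N=G^{+}$ and $\alpha=f_{0}|_{G^{+}}$. Cover $C$ by finitely many left
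translates of $E$. Let $\gamma^{+}(v)$ list the index of a translate containing
$v$, followed by the digits of an expansion of $v$ in this translate. (If $G^{+}$
is trivial, use the zero sequence.) If $v$ and $v^{\prime}$ have the same index
and the same first $n+m$ digits, then the common factors cancel in
$v^{-1}v^{\prime}$. Hence $\varrho_{n}(v,v^{\prime})=O(\mu^{m})$ for some
$\mu<1$, uniformly in $n$. It remains to fix a large $m$.
\end{proof}

\begin{proposition}
\label{code}For all small $\delta>0$ there are a compact neighborhood
$K\subset B_{0}(\delta)$ of $e$, a map $\gamma:K\rightarrow\{0,1\}^{\mathbb{N}}$
and a nondecreasing function $R_{0}:\mathbb{N}_{0}\rightarrow\mathbb{N}_{0}$
obeying the bound (\ref{budget}), such that $\varrho_{n}(g,g^{\prime})<\delta$
whenever the first $R_{0}(n)$ bits of $\gamma(g)$ and $\gamma(g^{\prime})$ agree.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lin} to
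$\Psi(X^{+}+X^{0}+X^{-})=\exp X^{+}\exp X^{0}\exp X^{-}$, where $X^{+}$, $X^{0}$
and $X^{-}$ are the components in $\mathfrak{g}^{+}$, $\mathfrak{g}^{0}$ and
$\mathfrak{g}^{-}$. The three projections commute with $A$. Hence there is
$\kappa$, independent of $n$ and $\delta$, such that every element of
$B_{n}(\delta)$ can be written as
\begin{equation}
vwz=\exp X^{+}\exp X^{0}\exp X^{-}\quad\text{with }
X^{+},X^{0},X^{-}\in D_{n}(\kappa\delta). \label{triple}
\end{equation}
Put $n_{j}=2^{j^{2}}$. Choose $j_{0}\geq1$ such that
$\Vert A^{k}|_{\mathfrak{g}^{-}}\Vert\leq1/(8\kappa)$ for all $k\geq n_{j_{0}}$.
Let $K$ be a compact neighborhood of $e$ of $\varrho_{n_{j_{0}}}$-diameter less
than $\delta$, and put $R_{0}(k)=0$ for $k\leq n_{j_{0}}$.

The code is built in stages $j=j_{0},j_{0}+1,\ldots$. Write $n=n_{j}$ and
$n^{\prime}=n_{j+1}$. Let $S$ be a class of points in $K$ which have received the
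same bits in the earlier stages. Inductively, any two of them have
$\varrho_{n}$-distance less than $\delta$. Fix $g_{0}\in S$, and for $g\in S$
write $g_{0}^{-1}g=vwz$ as in (\ref{triple}).

Denote the Bowen balls of $f_{0}$ in the Lie group $G^{0}$ by $B_{n}^{0}$. Then
$w\in B_{n}^{0}(\kappa\delta)$. By Proposition \ref{vol} and (\ref{pack}),
applied in $G^{0}$, this set is covered by $O((n^{\prime}/n)^{\sigma})$ balls
$w_{0}B_{n^{\prime}}^{0}(\delta/8)$ with $w_{0}\in B_{n}^{0}(\kappa\delta)$. The
stage begins with $\sigma\log(n^{\prime}/n)+O(1)$ bits which name one such ball
containing $w$. We then have
\[
g=g_{0}w_{0}\,\tilde{v}\,(w_{0}^{-1}w)\,z,\qquad\tilde{v}=w_{0}^{-1}vw_{0}.
\]
The point $f_{0}^{n}(\tilde{v})=\exp(\Ad(f_{0}^{n}(w_{0}))^{-1}A^{n}X^{+})$ lies
in a compact subset $C$ of $G^{+}$ which does not depend on $j$ or $S$. Take
$\gamma^{+}$ and $M$ from Lemma \ref{unstable} for $C$ and $\delta/2$. The stage
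continues with the first $\lceil(n^{\prime}-n)h\rceil+M$ bits of
$\gamma^{+}(f_{0}^{n}(\tilde{v}))$.

Let $n<k\leq n^{\prime}$. Suppose that $g,g^{\prime}\in S$ have the same $w_{0}$
and agree in the first $\lceil(k-n)h\rceil+M$ of the latter bits. Then
\[
g^{-1}g^{\prime}=z^{-1}\,(w_{0}^{-1}w)^{-1}\,(\tilde{v}^{-1}\tilde{v}^{\prime})
\,(w_{0}^{-1}w^{\prime})\,z^{\prime}.
\]
For $n\leq i\leq k$, the image of the middle factor under $f_{0}^{i}$ lies in
$B_{0}(\delta/2)$, and the images of the other four factors lie in
$B_{0}(\delta/8)$. Hence $\varrho_{k}(g,g^{\prime})<\delta$. For $k=n^{\prime}$
this is the induction hypothesis of the next stage.

Let $R_{0}(k)$ be the total number of bits used up to this point. Summation over
the stages gives, for $n_{j}<k\leq n_{j+1}$,
\[
R_{0}(k)\leq kh+\sigma\log n_{j+1}+O(j)\leq kh+\sigma\log k+O(\sqrt{\log k}),
\]
because $\log n_{j+1}=\log n_{j}+2j+1$ and $j\leq\sqrt{\log k}$.

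If $\sigma=0$, the powers of $A|_{\mathfrak{g}^{0}}$ are bounded, so
$\bigcap_{k}B_{k}^{0}(\delta/8)$ is a neighborhood of $e$ in $G^{0}$. Finitely
many of its translates cover $B_{n}^{0}(\kappa\delta)$. In this case we use a
single stage with $n^{\prime}=\infty$ and obtain $R_{0}(k)\leq kh+O(1)$.
\end{proof}

\medskip

\begin{proof}[Proof of Theorem \ref{rate}]
(i) If $R$ is sufficient, then $(K,Q)$ is admissible and
$\rinv(n,K,N_{\eps}(Q))\leq2^{R(n)}$. Now apply Theorem \ref{main} (i).

(ii) Choose $\eps>0$ with $B_{0}(2\eps)\subset Q$. Take $\tau$ and a small
$\delta\leq\eps$ as in the definition of local null controllability, and take
$K$, $\gamma$ and $R_{0}$ from Proposition \ref{code}. Put $R(k)=R_{0}(k+\tau)$,
which still obeys (\ref{budget}).

Let $g\in K$ be the initial state. At time $i\tau$, $i\geq0$, the controller
knows the first $R_{0}((i+1)\tau)$ bits of $\gamma(g)$. By a fixed rule it
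selects a point $\hat{g}_{i}\in K$ whose code begins with these bits. We claim
that $\varphi(i\tau,\hat{g}_{i},u)\in B_{0}(\delta)$, where $u$ denotes the
controls applied so far. Granting this, the controller chooses the next $\tau$
control values so as to steer this point to $e$ within $B_{0}(\eps)$.

For $i=0$ the claim holds because $K\subset B_{0}(\delta)$. For $i\geq1$ the
previous step gives $\varphi(i\tau,\hat{g}_{i-1},u)=e$. The codes of
$\hat{g}_{i-1}$ and $\hat{g}_{i}$ share their first $R_{0}(i\tau)$ bits, so
$\varrho_{i\tau}(\hat{g}_{i-1},\hat{g}_{i})<\delta$, and the claim follows.
Finally, $\varrho_{(i+1)\tau}(\hat{g}_{i},g)<\delta$ implies
$\varphi(k,g,u)\in B_{0}(\eps+\delta)\subset Q$ for $i\tau\leq k\leq(i+1)\tau$.
\end{proof}

\begin{remark}
For $\sigma>0$, Theorem \ref{rate} identifies the coefficient of $\log n$, but
its two error terms do not match. We do not prove that $O(\sqrt{\log n})$ can be
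replaced by $O(1)$ for causal schemes.
\end{remark}

\end{document}
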